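Claude

*Autonomous unpublished manuscript*

TECHNICAL NOTE

# On the Minty Defect of Quasimonotone Variational Inequalities

**Abstract** Aussel and Hadjisavvas proved that a quasimonotone operator on a weakly compact convex set has a local Minty solution, although it may have no global one. We determine how nearly the global inequality can be satisfied. If the set lies in a ball of radius $R$ of a Hilbert space, one of its points is within distance $R/2$ of every half-space of the Minty inequality. The constant $1/2$ is best possible, already for smooth operators in the plane. In a general Banach space the bound $R$ holds, and it can be replaced by $cR$ with $c<1$ exactly when the space is superreflexive. If proper quasimonotonicity is assumed for $k\ge2$ points at a time, the best constant in Hilbert spaces of dimension at least $k$ lies between $1/k$ and $32/k$.

**Key Words:** Minty variational inequalities, quasimonotone operators, Euler's inequality, superreflexivity, best constants.

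## 1 Introduction and Definitions

Let $X$ be a real Banach space, $K\subseteq X$ a nonempty convex set and $T:K\to2^{X^*}$ an operator. A point $x\in K$ solves the *Minty variational inequality* with tolerance $\delta\ge0$ if

$$\forall\,y\in K,\ \forall\,y^*\in T(y):\quad \langle y^*,y-x\rangle\ge-\delta\|y^*\|. \tag{1}$$

Geometrically, $x$ is within distance $\delta$ of each half-space $\{z:\langle y^*,y-z\rangle\ge0\}$. The factor $\|y^*\|$ makes (1), like quasimonotonicity itself, invariant under multiplication of $T$ by a positive function.

Suppose that $K$ is weakly compact. For properly quasimonotone operators, (1) is solvable with $\delta=0$ (Ref. 1), and this hypothesis is necessary if solvability is required on all compact convex subsets (Ref. 2). For quasimonotone operators, Aussel and Hadjisavvas (Ref. 3) showed that $\delta=0$ remains possible when $y$ is confined to a neighborhood of $x$. From this they derived their existence theorem for the Stampacchia inequality. Their result says nothing about the remaining points $y$.

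This note determines how much of the global inequality survives. In Hilbert spaces the answer rests on an extension of Euler's inequality $R\ge2r$ from triangles to arbitrary finite quasimonotone families. Our upper bounds need no continuity of $T$. Our examples are smooth and single-valued on compact sets, so they satisfy all the hypotheses of Ref. 3.

Let $\Gamma$ be the set of pairs $(y,y^*/\|y^*\|)$ with $y\in K$ and $y^*\in T(y)\setminus\{0\}$. The operator $T$ is *quasimonotone* if

$$\min\{\langle u,z-y\rangle,\ \langle v,y-z\rangle\}\le0\qquad\text{for all }(y,u),(z,v)\in\Gamma. \tag{2}$$

Consider finitely many pairs $(y_i,u_i)\in\Gamma$, weights $\mu_i>0$ of sum one, and the *center* $x=\sum\mu_iy_i$. We call these data an *obstruction* if their *depth* $\min_i\langle u_i,x-y_i\rangle$ is positive. Then $T$ is *properly quasimonotone* (Ref. 1) exactly when it has no obstruction. For $k\ge2$, we call $T$ *$k$-properly quasimonotone* if it has no obstruction with at most $k$ members. The case $k=2$ is quasimonotonicity.

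We write $M(T,K)$ for the set of solutions of (1) with $\delta=0$. The set $LM(T,K)$ of *local Minty solutions* consists of those $x$ which belong to $M(T,K\cap U)$ for some neighborhood $U$ of $x$. For bounded $K$, let $g(x)$ be the least $\delta\ge0$ for which (1) holds. The function $g$ is convex and 1-Lipschitz, and we call

$$m(T,K)=\inf_{x\in K}g(x)$$

the *Minty defect*. If $K$ is weakly compact, the infimum is attained, so it vanishes exactly when $M(T,K)\ne\emptyset$.

Finally, $c_k(X)$ denotes the least $c\ge0$ such that $m(T,K)\le cR$ whenever $K\subseteq X$ is nonempty, convex, weakly compact and contained in a closed ball of radius $R>0$, and $T$ is $k$-properly quasimonotone. Note that if the center of the ball belongs to $K$, then it satisfies (1) with $\delta=R$ for every operator whatsoever.

## 2 Hilbert Space Result

The first lemma reduces the problem to obstructions. Part (i) is the KKM argument of Ref. 1 with a tolerance, and part (ii) uses the idea of Proposition 2.1 of Ref. 3.

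**Lemma 2.1** Let $K$ be a nonempty, convex, weakly compact subset of a Banach space, and let $\delta\ge0$. Suppose that no obstruction of $T$ has depth greater than $\delta$.

(i) Then $m(T,K)\le\delta$.

(ii) If moreover $K$ is norm compact and $T$ is quasimonotone, then $g(x)\le\delta$ for some $x\in LM(T,K)$.

**Proof :** (i) Take finitely many $(y_i,u_i)\in\Gamma$. In the simplex of probability vectors $\lambda$, consider the closed sets

$$F_i=\Big\{\lambda:\Big\langle u_i,\sum_j\lambda_jy_j-y_i\Big\rangle\le\delta\Big\}.$$

By hypothesis, each $\lambda$ belongs to some $F_i$ with $\lambda_i>0$. The KKM lemma gives $\bigcap F_i\ne\emptyset$. Hence the weakly compact sets $\{x\in K:\langle u,x-y\rangle\le\delta\}$, $(y,u)\in\Gamma$, have the finite intersection property, and so have a common point.

(ii) We may assume $m:=m(T,K)>0$. Let $0<\varepsilon<m/2$. The relatively open sets

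$$\{x\in K:\langle u,x-y\rangle>g(x)-\varepsilon\},\qquad (y,u)\in\Gamma,$$

cover $K$. Choose a finite subcover, given by pairs $(y_i,u_i)$, and a subordinate partition of unity $(\varphi_i)$. By Brouwer's theorem there is a point $x_\varepsilon=\sum\varphi_i(x_\varepsilon)y_i$. The pairs with $\varphi_i(x_\varepsilon)>0$ form an obstruction of depth greater than $g(x_\varepsilon)-\varepsilon>m/2$. In particular, $g(x_\varepsilon)\le\delta+\varepsilon$.

Let $z\in K$ with $\|z-x_\varepsilon\|<m/2$, and let $z^*\in T(z)$. Every member of this obstruction satisfies $\langle u_i,z-y_i\rangle>0$, so $\langle z^*,z-y_i\rangle\ge0$ by (2). Averaging gives $\langle z^*,z-x_\varepsilon\rangle\ge0$. Thus any norm cluster point $x$ of $x_\varepsilon$, as $\varepsilon\to0$, satisfies $g(x)\le\delta$, and $\langle z^*,z-x\rangle\ge0$ whenever $\|z-x\|<m/2$. □

The next inequality is the main step.

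**Proposition 2.1** Let $(y_i,u_i,\mu_i)$ be an obstruction, with center $x$ and depth $\delta$, of a quasimonotone operator in a Hilbert space. Then

$$\sum_i\mu_i\|y_i-x\|^2\ge4\delta^2.$$

If equality holds, the set $\{y_i\}$ is the vertex set of an equilateral triangle with center $x$.

**Proof :** Normalize so that $x=0$ and $\delta=1$. The symbol $\mathbb E$ denotes expectation over independent indices $i,j$ with law $\mu$. We assume that $\mathbb E\|y_i\|^2\le4$, and show that this forces equality and the stated configuration.

Since $\langle u_i,y_i\rangle\le-1$, the vectors $w_i=u_i/\langle u_i,y_i\rangle$ have norm at most one. Put $G_{ij}=\langle w_i,y_j\rangle$. From (2) and $\mathbb E y_j=0$ we get

$$G_{ii}=1,\qquad \max\{G_{ij},G_{ji}\}\ge1,\qquad \mathbb E\,G_{ij}=0. \tag{3}$$

We shall estimate from both sides the number

$$W=\mathbb E\,(G_{ij}-1)(G_{ji}-1)=1+\mathbb E\,G_{ij}G_{ji}.$$

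*Step 1: lower estimate.* Regard all the vectors as elements of some $\mathbb R^{2p}$, and let $B=\mathbb E\,y_iw_i^{\top}$. Then $\operatorname{tr}B=1$ and $\operatorname{tr}B^2=\mathbb E\,G_{ij}G_{ji}$. Choose an orthonormal basis in which the skew-symmetric part of $B$ is block diagonal with $2\times2$ blocks. Identify the plane of each block with $\mathbb C$, and write $w_i^l,y_i^l$, $1\le l\le p$, for the complex coordinates. With $\|w^l\|_2^2=\mathbb E|w_i^l|^2$, and similarly for other families, define real numbers by

$$a_l+\mathbf i\,b_l=\mathbb E\,\overline{w_i^l}\,y_i^l,\qquad n_l=\|w^l\|_2\|y^l\|_2,\qquad s_l=\sqrt{n_l^2-b_l^2}.$$

The Cauchy–Schwarz inequality and $\operatorname{tr}B=1$ give

$$|a_l|\le s_l\le n_l,\qquad \sum_l n_l\le2,\qquad \sum_l a_l=1. \tag{4}$$

The $l$-th diagonal block of $B$ has trace $a_l$, and its off-diagonal entries differ by $b_l$. Hence the squared Frobenius norm of the symmetric part of $B$ is at least $\frac12\sum a_l^2$, while that of the skew-symmetric part equals $\frac12\sum b_l^2$. The difference of these two squared norms is $\operatorname{tr}B^2$. Therefore

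$$W\ge1+\tfrac12\sum_l(a_l^2-b_l^2). \tag{5}$$

*Step 2: upper estimate.* We first construct vectors $v_i\in\mathbb C^p$ such that

$$G_{ij}+G_{ji}-2=-\langle w_i-w_j,y_i-y_j\rangle\le\|v_i-v_j\|^2,\qquad 2\,\mathbb E\|v_i\|^2=\sum_ls_l-1. \tag{6}$$

Fix $l$, and let $\Delta$ denote the difference between the values at $i$ and at $j$. Put $z^l=y^l-\mathbf i\,b_lw^l/\|w^l\|_2^2$, or $z^l=y^l$ if $w^l=0$. Then

$$\|w^l\|_2\|z^l\|_2=s_l,\qquad \operatorname{Re}\mathbb E\,\overline{w_i^l}z_i^l=a_l,\qquad \operatorname{Re}(\overline{\Delta w^l}\,\Delta y^l)=\operatorname{Re}(\overline{\Delta w^l}\,\Delta z^l).$$

If $s_l=0$, then $a_l$ and the last expression vanish, and we take $v^l=0$. Otherwise take $v^l=\frac12(tw^l-z^l/t)$, where $t=(\|z^l\|_2/\|w^l\|_2)^{1/2}$. In both cases,

$$-\operatorname{Re}(\overline{\Delta w^l}\,\Delta z^l)\le|\Delta v^l|^2,\qquad 2\|v^l\|_2^2=s_l-a_l.$$

Summation over $l$ proves (6).

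Since $\|y_i\|\ge1$, we have

$$h_{ij}:=\min\{\|y_i\|,\|y_j\|\}-1=\int_1^\infty\mathbf 1_{\{\|y_i\|>t\}}\mathbf 1_{\{\|y_j\|>t\}}\,dt.$$

So $(h_{ij})$ is a positive semidefinite matrix with nonnegative entries, and $\mathbb E\,h_{ij}\langle v_i,v_j\rangle\ge0$.

If $(G_{ij}-1)(G_{ji}-1)>0$, then both factors are positive by (3). The smaller is at most $h_{ij}$, because $G_{ij}\le\|y_j\|$ and $G_{ji}\le\|y_i\|$. The larger is at most their sum. By (6) we thus have, for all $i,j$,

$$(G_{ij}-1)(G_{ji}-1)\le h_{ij}\|v_i-v_j\|^2.$$

Taking expectations and using $\mathbb E\|y_j\|\le2$, we obtain

$$W\le2\,\mathbb E\,h_{ij}\|v_i\|^2\le2\,\mathbb E(\|y_j\|-1)\;\mathbb E\|v_i\|^2\le\sum_ls_l-1. \tag{7}$$

*Step 3: comparison.* Since $b_l^2=n_l^2-s_l^2$, relations (5) and (7) yield

$$Q:=4+\sum_l\,(a_l^2+s_l^2-2s_l-n_l^2)\le0.$$

The function $s^2-2s$ decreases on $[0,1]$. Hence the $l$-th summand is at least $a_l^2-2n_l$ whenever $n_l\le1$. If this held for every $l$, then (4) would give $Q\ge\sum a_l^2>0$.

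So we may assume $n_1>1$. Put $r=\sum_{l\ge2}n_l$. By (4), $r\le2-n_1<1$ and $a_1\ge1-r>0$. Applying the preceding estimate for $l\ge2$, we find

$$0\ge Q\ge\big[(2-r)^2-n_1^2\big]+\big[a_1^2-(1-r)^2\big]+(s_1-1)^2+\sum_{l\ge2}a_l^2.$$

All four terms are nonnegative, so all vanish. This gives successively $a_1=1$, $r=0$, $n_1=2$ and $b_1^2=3$.

From $n_1=2$ it follows that $\mathbb E\|y_i\|^2=4$, that all $w_i,y_i$ lie in the first plane, and that $|w_i|=1$. Moreover $|a_1+\mathbf ib_1|=n_1$, so the equality case of the Cauchy–Schwarz inequality gives $y_i=(1+\mathbf ib_1)w_i$. Thus $|y_i|=2$. If $\theta\in[0,\pi]$ is the angle between $y_i$ and $y_j$, then $\max\{G_{ij},G_{ji}\}=2\cos(\theta-\pi/3)$, and (3) gives $\theta\le2\pi/3$. Since $0\in\operatorname{co}\{y_i\}$, Carathéodory's theorem provides three of the points with mutual angles $2\pi/3$. No other point of the circle is within angle $2\pi/3$ of all three. □

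To see the link with Euler's inequality, let $y_1,y_2,y_3$ be the vertices of a triangle and $u_i$ the inner unit normal to the side $[y_{i-1},y_i]$, with indices modulo 3. These pairs satisfy (2). They form an obstruction centered at the incenter, whose depth is the inradius. The sum in Proposition 2.1 is at most the squared circumradius, so we recover $R\ge2r$.

Such a cyclic triangle is the usual example separating quasimonotonicity from proper quasimonotonicity; to our knowledge it is due to Daniilidis and Hadjisavvas. Our first lower bound is a smooth version of it, built on a simplex of maximal volume.

**Proposition 2.2** Let $k\ge2$, let $Y$ be a $k$-dimensional subspace of a Banach space $X$, and let $K$ be the closed unit ball of $Y$. For each $\varepsilon>0$ there is a $C^\infty$ map $T:Y\to X^*$ which is $k$-properly quasimonotone and satisfies $m(T,K)\ge1/k-\varepsilon$. In particular, $c_k(X)\ge1/k$.

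**Proof :** Let $v_0,\dots,v_k$ be the vertices of a simplex of maximal volume in $K$, indexed modulo $k+1$. Let $\beta_0,\dots,\beta_k$ be the barycentric coordinates. Replacing $v_i$ by $y$ multiplies the volume by $|\beta_i(y)|$, so $\beta_i\le1$ on $K$. Let $f_i\in X^*$ be a norm-preserving extension of the linear part of $\beta_i$. Then $\beta_i(0)+\|f_i\|\le1$, and summation gives $\sum\|f_i\|\le k$.

For $0<\eta<1/3$, put $p_i=(1-\eta)v_{i-1}+\eta v_i$ and

$$U_i=\{y\in Y:|\beta_j(y)-\beta_j(p_i)|<\eta/2\ \text{ for all }j\}.$$

These open sets are pairwise disjoint. We have $\beta_i>\eta/2$ on $U_i$, and $\beta_i<\eta/2$ on $U_j$ for $j\notin\{i,i+1\}$. Choose smooth functions $\varphi_i\ge0$ supported in $U_i$ with $\varphi_i(p_i)=1$, and set $T=\sum\varphi_if_i$.

Suppose that there is an obstruction with center $x$ and at most $k$ members. Its points lie in $\bigcup U_i$, so for some $i$ the set $U_i$ contains one of them and $U_{i+1}$ contains none. Among all its points, $\beta_i$ is then largest at some $y\in U_i$. Hence $\langle f_i,x-y\rangle\le0$, a contradiction.

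Finally, for every $x\in K$,

$$1-(k+1)\eta=\sum_i\langle f_i,x-p_i\rangle\le g(x)\sum_i\|f_i\|\le k\,g(x).$$

It suffices to take $\eta$ small. □

We can now give the exact constant.

**Theorem 2.1** Let $K$ be a nonempty closed convex subset of a Hilbert space $H$, contained in a closed ball of radius $R$, and let $T:K\to2^H$ be quasimonotone. Then there exists $x\in K$ such that

$$\forall\,y\in K,\ \forall\,y^*\in T(y):\quad\langle y^*,y-x\rangle\ge-\tfrac R2\,\|y^*\|.$$

If $K$ is norm compact, $x$ can be chosen in $LM(T,K)$. If $\dim H\ge2$, the constant cannot be lowered, even for smooth single-valued operators on a disk; thus $c_2(H)=1/2$.

**Proof :** Let $c$ be the center of the ball. For an obstruction with center $x$ and depth $\delta$, Proposition 2.1 gives

$$4\delta^2\le\sum\mu_i\|y_i-x\|^2\le\sum\mu_i\|y_i-c\|^2\le R^2.$$

Now apply Lemma 2.1, and Proposition 2.2 with $k=2$. □

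Suppose that $K$ is norm compact and that $T$ is also upper sign-continuous, in the sense of Ref. 3, with nonempty, convex, weakly compact values. By Lemma 2.1 of that paper, the local Minty solution of Theorem 2.1 is then a strong solution of the Stampacchia inequality. So in this case the existence theorem of Ref. 3 can be supplemented by (1) with $\delta=R/2$, and by no smaller universal multiple of $R$.

## 3 Banach Space Result

By Proposition 2.2, no space of dimension at least two has a smaller constant $c_2$ than Hilbert space. We now identify the spaces with the largest constant. We use the classical equivalence of the following statements, due to James and to Schäffer and Sundaresan (Refs. 4-5; see Ref. 6, Part 4).

(a) $X$ is not superreflexive.

(b) There is $\theta>0$ such that, for every $n$, the unit ball contains points $y_1,\dots,y_n$ with $\operatorname{dist}(\operatorname{co}\{y_1,\dots,y_i\},\operatorname{co}\{y_{i+1},\dots,y_n\})\ge\theta$ for $1\le i<n$.

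(c) For every $n$ and $\eta>0$, the unit ball contains points $x_1,\dots,x_n$ with $\|\sum_{j\le i}x_j-\sum_{j>i}x_j\|\ge n-\eta$ for $1\le i\le n$.

**Proposition 3.1** Suppose that $X$ is not superreflexive, and let $\varepsilon>0$. There exist a polytope $K$ in the unit ball, with $0\in K$, and a quasimonotone $C^\infty$ map $T:\operatorname{span}K\to X^*$ such that $m(T,K)\ge1-\varepsilon$.

**Proof :** Fix $n\ge3$. Let $S$ be the $n\times n$ matrix with $S_{ij}=1$ for $j\le i$ and $S_{ij}=-1$ for $j>i$. Subtracting consecutive rows shows that $S$ is invertible. Take the points of (c), and norming functionals $f_i$ for the $n$ signed sums. The matrix $F=(\langle f_i,x_j\rangle)$ differs from $S$ by at most $\eta$ in each entry. Hence, for small $\eta$, the matrix $C=(S-\eta I)F^{-1}$ exists and is as close to $I$ as we wish.

Choose $\eta<1/n$ so small that the functionals $\tilde f_i=\sum_lC_{il}f_l$ have norm at most $1+1/n$. Put $y_j=(-1)^jx_j$ and $y_i^*=(-1)^{i+1}\tilde f_i$. Then

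$$\langle y_i^*,y_i\rangle=-1+\eta,\qquad \langle y_i^*,y_j\rangle=-(-1)^{i+j}S_{ij}\quad(i\ne j). \tag{8}$$

For $i\ne j$, one of $\langle y_i^*,y_j\rangle$ and $\langle y_j^*,y_i\rangle$ equals $-1$. So one of $\langle y_i^*,y_j-y_i\rangle$ and $\langle y_j^*,y_i-y_j\rangle$ equals $-\eta$. It stays negative when $y_i,y_j$ are moved within sufficiently small disjoint neighborhoods $U_i,U_j$.

Let $K=\operatorname{co}\{0,y_1,\dots,y_n\}$ and $T=\sum\varphi_iy_i^*$, where $\varphi_i\ge0$ is smooth on $\operatorname{span}K$, is supported in $U_i$, and equals one at $y_i$. We have just checked (2) for points in different neighborhoods. It also holds within each $U_i$, where $T$ has a constant direction.

By (8), $\sum_i\langle y_i^*,y_j\rangle$ equals $\eta$ plus two alternating sums of terms $\pm1$, so it is at least $-2$. Consequently, for every $x\in K$,

$$n-3\le\sum_i\langle y_i^*,x-y_i\rangle\le(n+1)\,g(x).$$

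It remains to take $n$ large. □

**Theorem 3.1** Every Banach space satisfies $c_2(X)\le1$, and $c_2(X)<1$ holds if and only if $X$ is superreflexive.

**Proof :** After translation and scaling, let $K$ lie in the unit ball. Consider an obstruction of depth $\delta$ of a quasimonotone operator, and put $A_{ij}=\langle u_i,y_j-y_i\rangle$. Then $A_{ij}\le2$ and $\mathbb EA_{ij}\ge\delta$. By (2),

$$Z_{ij}:=2-A_{ij}-A_{ji}\ge0,\qquad \mathbb EZ_{ij}\le2(1-\delta).$$

Thus $\delta\le1$, and Lemma 2.1 gives $c_2(X)\le1$. By Proposition 3.1, equality holds if $X$ is not superreflexive.

Conversely, let $c_2(X)=1$. Fix $n$ and put $L=2^n$. By Lemma 2.1 there is an obstruction as above with $1-\delta<1/(2L^2)$. Draw $L$ indices independently with law $\mu$. The expected sum of $Z$ over all unordered pairs of draws is less than $1/2$. So there is a sample in which every pair satisfies $A_{ij}+A_{ji}>3/2$.

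By (2), in each such pair one term is nonpositive and the other exceeds $3/2$. Draw an arrow from $i$ to $j$ when $A_{ij}>3/2$. This defines a tournament on $2^n$ vertices, which contains a transitive subtournament on $n$ vertices. After relabeling these vertices,

$$\langle u_i,y_j-y_i\rangle>3/2\quad(j>i),\qquad\langle u_i,y_j-y_i\rangle\le0\quad(j\le i).$$

Hence (b) holds with $\theta=3/2$, and $X$ is not superreflexive. □

Thus, outside the superreflexive spaces, quasimonotonicity guarantees no better tolerance than the center of the ball gives for an arbitrary operator. This includes some reflexive spaces.

## 4 Result for k-Properly Quasimonotone Operators

We finally ask how fast the defect disappears as one approaches proper quasimonotonicity. The point is that an obstruction can be shortened without approximating its center in norm: only its own functionals need to be controlled. We follow the partial coloring and halving method of discrepancy theory (Refs. 7-8). A second-variation bound on the size of a support also appears, in another setting, in Ref. 9.

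**Lemma 4.1** Let $A$ be a real $N\times N$ matrix, $\mu$ a probability vector, and $s,\varepsilon>0$. Let $d$ be the number of singular values of $A$ which are at least $s$. Then there is a probability vector $\lambda$, with at most $1+d+2s/\varepsilon$ nonzero coordinates, such that $\|A(\lambda-\mu)\|_\infty\le\varepsilon$.

**Proof :** Put $b=\varepsilon/s$, and let $|\cdot|$ be the Euclidean norm. Let $P$ be the polytope of probability vectors $\lambda$ such that $\|A(\lambda-\mu)\|_\infty\le\varepsilon$, $\lambda_j=\mu_j$ whenever $\mu_j>b$, and $\lambda_j\le b$ otherwise. Let $\lambda$ maximize $s^2|\lambda|^2-|A(\lambda-\mu)|^2$ on $P$. Comparison with $\mu\in P$ gives

$$|A(\lambda-\mu)|^2\le s^2(|\lambda|^2-|\mu|^2)\le s^2b=s\varepsilon.$$

So the set $I=\{i:|(A(\lambda-\mu))_i|=\varepsilon\}$ has at most $s/\varepsilon$ elements. Also, at most $s/\varepsilon$ coordinates of $\lambda$ are $\ge b$.

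Let $J=\{j:0<\lambda_j<b\}$. Let $V$ be the space of vectors $v$ supported on $J$ with $\sum v_j=0$ and $(Av)_i=0$ for $i\in I$. For $v\in V$ and small $t$ we have $\lambda\pm tv\in P$, so maximality implies $|Av|\ge s|v|$. By the Courant–Fischer theorem, $\dim V\le d$. Hence $J$ has at most $d+1+s/\varepsilon$ elements, and the claim follows. □

**Theorem 4.1** Let $k\ge2$.

(i) If $H$ is a Hilbert space of dimension at least $k$, then $1/k\le c_k(H)\le32/k$.

(ii) Every Banach space satisfies $c_k(X)\le36/\sqrt k$.

**Proof :** The lower bound is Proposition 2.2. For the upper bounds, let $K$ lie in the unit ball. Consider an obstruction with $N\le2n$ members and weights $\mu$, and put $A_{ij}=\langle u_i,y_j\rangle$. Replace $\mu$ by the vector $\lambda$ of Lemma 4.1, and discard the members of weight zero. This lowers the depth by at most $\varepsilon$.

(i) In a Hilbert space, $A$ is a product of two matrices of Frobenius norm at most $\sqrt N$. So its singular values have sum at most $2n$. For $s=4$ and any $\varepsilon>16/n$ we get $d+2s/\varepsilon<n$, and at most $n$ members remain.

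Start from an obstruction with at most $2^qk$ members, and apply this step for $n=2^{q-1}k,\dots,2k,k$. The total loss of depth can be kept below $32/k$. An obstruction of depth greater than $32/k$ would therefore produce one with at most $k$ members, which is excluded. Lemma 2.1 concludes the proof.

(ii) In general $|A_{ij}|\le1$, so the squares of the singular values have sum at most $4n^2$. For $s=\sqrt{12n}$ and any $\varepsilon>6\sqrt{3/n}$ we get $d\le n/3$ and $2s/\varepsilon<2n/3$. The same iteration applies, because $6\sqrt3/(1-2^{-1/2})<36$. □

We end with a comparison with the Helly theorem without dimension of Adiprasito, Bárány, Mustafa and Terpai (Ref. 10), which is the closest quantitative result known to us. If $T$ is $k$-properly quasimonotone, the KKM lemma shows that any $k$ of the Minty half-spaces have a common point in $K$. Theorem 1.2 of Ref. 10 then leads to $c_k(H)\le1/\sqrt k$, and that theorem is optimal for general $k$-wise intersecting families. Theorem 2.1 replaces $1/\sqrt2$ by the exact value $1/2$, and Theorem 4.1 replaces the order $k^{-1/2}$ by the exact order $k^{-1}$. Moreover, Helly bounds tending to zero exist only in spaces of nontrivial type (Ref. 11), whereas Theorem 4.1(ii) holds in every Banach space.

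Three questions are not settled here: whether $c_k(H)=1/k$ for $3\le k\le\dim H$, whether the order in Theorem 4.1(ii) is optimal, and whether norm compactness is needed for the choice of $x$ in $LM(T,K)$ in Theorem 2.1.
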